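# Trading switching modes for dimensions in partially-observable continuous domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching-mode POMDPs were introduced because one linear Gaussian model cannot describe multi-modal dynamics. We ask whether it can once it is given a larger state space and a different sensor. To exclude trivial encodings, we require the linear model to be stable and to forget its initial state exponentially fast. We prove that every switching-mode POMDP with absolute transitions and positive mode and observation probabilities is *exactly* equivalent to such a model, under every policy and at every horizon. So is every finite POMDP with positive transition probabilities. The new sensor is a Borel function, and the noise covariance may be singular. We deduce that a stationary irreducible finite Markov chain is a function of a stable finite-dimensional Gaussian autoregression if and only if some state has a self-loop. Two explicit examples mark the limits. One has two relative modes and no equivalent model of this kind in any dimension. The other has two absolute modes and no equivalent whose sensor is a finite sum of Gaussians.

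**Keywords** Partially observable Markov decision process · Switching models · Stochastic realization

## 1 Introduction

A legged robot that jumps toward a rock either lands on it or stays where it was. Brunskill, Kaelbling, Lozano-Pérez and Roy [4] model such actions with a hidden mode that selects one of several linear Gaussian transitions. Their switching-mode POMDP (SM-POMDP) extends the linear model of Porta et al. [16], and their experiments favor it over a linear model on the same state space. But the state is hidden, and the agent sees only observations. It is therefore natural to ask whether the modes are needed at all, or whether extra dimensions could replace them.

Several known representations come close. Roweis and Ghahramani [17] write a hidden Markov model as a linear Gaussian system, but with a winner-take-all nonlinearity inside the state update. Elliott et al. [6] write a Markov chain as a linear recursion, but its noise is state-dependent and not Gaussian. Boyd and Chua [2] show that linear dynamics with a nonlinear readout *approximate* deterministic systems with fading memory. Latent Gaussian count models [10] prescribe marginal distributions and study the attainable correlations. Desbouvries et al. [5] compare model classes when the sensor is also linear, and Zhao et al. [18] study linear recurrences as the agent's memory. We know of no earlier exact representation of even a correlated two-state Markov chain as a function of a stable Gaussian autoregression.

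In this paper we construct exact representations, with actions. The difficulty is that a Markov chain must carry its state forever without error, while a stable Gaussian system adds noise to all that it retains. We keep the recent past exactly in a delay line, and we store the remote past in the covariance of a Gaussian register. A noisy but exactly unbiased reading of the register then cancels the error made by truncating the past. This is an existence result. We give no bound on the dimension and propose no planner.

Sections 2 and 3 define the models and state the main theorem. Section 4 gives the construction, and Section 5 analyzes the registers that it uses. Section 6 treats Markov chains and the two impossibility results. Section 7 concludes, and the Appendix states four quoted theorems.

## 2 POMDPs and linear models

At each time $t\ge1$ the agent takes an action $a_t$ from a finite set, the state moves, and the new state generates an output $o_t$ in a finite set $O$. Two models are *equivalent* if they give the outputs the same law for every fixed action sequence. Under a policy, the probability of a history is this probability times the policy's action probabilities. Equivalent models therefore agree under every policy.

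A *linear model* has a Gaussian initial state in some $\mathbb R^D$, a Borel sensor $p(o|x)$, and dynamics
$$x_t\mid x_{t-1}\sim\mathcal N(\zeta_{a_t}x_{t-1}+\beta_{a_t},\ \Sigma_{a_t}).$$
Covariances may be singular, as they are in the usual state-space form of a higher-order autoregression.

Without a further condition the question is empty. One noise-free coordinate could hold an infinitely precise random seed, and another could encode the action history. For an action word $\mathbf a$, let $\zeta_{\mathbf a}$ be the accumulated gain and $\Sigma_{\mathbf a}$ the accumulated noise covariance. We call the model *forgetful* if, for some $C$ and $\lambda<1$ and all sufficiently long words,
$$\|\zeta_{\mathbf a}\|\le C\lambda^{|\mathbf a|},\qquad \zeta_{\mathbf a}\zeta_{\mathbf a}^{\top}\preceq C\lambda^{|\mathbf a|}\Sigma_{\mathbf a}.\tag{1}$$
The second condition bounds the Kullback–Leibler divergence between the state distributions reached from $x$ and from $x'$ by $C\lambda^{|\mathbf a|}|x-x'|^2/2$. It follows from the first when every $\Sigma_a$ is nonsingular.

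With one action, a forgetful model has a Gaussian stationary distribution and converges to it in total variation, by Pinsker's inequality. If its outputs are stationary, we may thus start it in that distribution without changing their law.

## 3 Switching state–space dynamics models

An SM-POMDP has finitely many modes $h$, a sensor $p(z|s)$ with finitely many observations, and dynamics
$$p(s'|s,a)=\sum_h p(h|s,a)\,\mathcal N(s';\zeta_{ha}s+\beta_{ha},\sigma^2_{ha}).$$
We take the mode and observation probabilities to be exactly normalized, but they need not be sums of Gaussians. Following [4], a transition is *absolute* if $\zeta_{ha}=0$ and *relative* otherwise.

Call a controlled output process *positive with finite memory* if there is a $k\ge1$ with the following property. The probability of each next output is positive, and it depends only on the current action and the last $k$ action–output pairs (all of them, if there are fewer).

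**Theorem 1** *Every positive finite-memory process is equivalent to a forgetful linear model with a deterministic sensor. The state of this model also determines the last action, or that none has been taken.*

**Corollary 1** *Consider a POMDP with bounded rewards that is either*

*(a) an SM-POMDP with only absolute transitions, with $p(h|s,a)>0$ and $p(z|s)>0$ everywhere, or*

*(b) a finite POMDP with positive transition probabilities.*

*There is a forgetful linear model, with a bounded reward function, in which every policy has the same observation law and the same expected reward at every step.*

*Proof* In case (a), let $o_t=(h_t,z_t)$. Given all actions and outputs so far, $s_t$ has density proportional to $\mathcal N(s;\beta_{h_ta_t},\sigma^2_{h_ta_t})\,p(z_t|s)$. Hence the process is positive with memory one, and the conditional mean of $r(s_t,a)$ is a function of $(a_t,o_t,a)$. Apply Theorem 1, show only $z_t$ to the agent, and use this function as the reward. At time zero use the mean reward under the initial belief.

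In case (b), let $o_t$ be the state, let the sensor draw the observation from it, and define rewards in the same way. □

## 4 Simulating modes with linear dynamics

This section proves Theorem 1, except for Lemma 2, which is proved in Section 5. Distributions on finite sets are row vectors, $e_i$ is a point mass, and $\mathbf 1$ is the all-ones column. We write $\mu(f)$ for $\int f\,d\mu$.

### 4.1 A positive representation

We begin with an invariant-polytope argument of the kind introduced by Heller [8].

**Lemma 1** *A positive finite-memory process has output probabilities $e_0T_{a_1o_1}\cdots T_{a_to_t}\mathbf 1$, where the $T_{ao}$ are finite matrices with strictly positive entries and each $T_a=\sum_oT_{ao}$ is stochastic.*

*Proof* Call a string of at most $k$ pairs a context. Let $M_{ao}(i,i')$ be the probability of $o$ given context $i$ and action $a$ if $i'$ is the resulting context, and zero otherwise. Let $g$ be the smallest output probability. For a word $\omega$ of pairs, let $M_\omega$ be the corresponding product. Define
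$$N(b)=\max_{0\le|\omega|<k}(4/g)^{|\omega|}\,\|(bM_\omega)^-\|_1,\qquad \mathcal P=\{b: b\mathbf 1=1,\ N(b)\le g^k/2\},$$
where $b^-$ denotes the negative part. Then $\mathcal P$ is a bounded polytope.

For $b\in\mathcal P$ and $|\omega|\le k$ we have $bM_\omega\mathbf 1\ge g^{|\omega|}/2$. When $|\omega|=k$, the matrix $M_\omega$ has one nonzero column, so $bM_\omega\ge0$. Consequently $N(bM_{ao})\le(g/4)N(b)$. The normalized vector $bM_{ao}/(bM_{ao}\mathbf 1)$ thus has $N$-value at most $N(b)/2$, and it lies in the relative interior of $\mathcal P$.

Let $b_0$ be the point mass at the empty context, and let $b_1,b_2,\dots$ be the vertices of $\mathcal P$. An interior point is a strictly positive convex combination of all of these. Hence $b_iM_{ao}=\sum_jT_{ao}(i,j)b_j$ with $T_{ao}>0$. Iterating and multiplying by $\mathbf 1$ proves the claims. □

Choose $\varepsilon\in(0,1)$ with $1/\varepsilon$ an integer, so small that
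$$T'_{ao}=\frac{T_{ao}-\varepsilon T_a/|O|}{1-\varepsilon}>0 .$$
Consider the controlled Markov chain on pairs with
$$Q_a\big((o',i),(o,j)\big)=T'_{ao}(i,j),$$
started at a fixed state $y_0=(o',0)$. The target process is obtained by displaying the first component of this chain and *erasing* each output independently with probability $\varepsilon$. An erased output is replaced by a uniform element of $O$.

Number the chain's states $1,\dots,n$. Let $q>0$ be the smallest entry of the $Q_a$, and write $Q_t=Q_{a_t}$.

### 4.2 Gaussian registers

A *register* for a class of affine maps $g$ of $\mathbb R^d$ consists of the following objects on some Euclidean space.

- Kernels $P_g(x,\cdot)=\mathcal N(\zeta_gx,\Sigma_g)$, with $\sup_g\|\zeta_g\|<1$ and with the $\Sigma_g$ uniformly bounded and uniformly positive definite.
- A set $\mathcal G$ of nonsingular Gaussian laws that contains the standard one and is preserved by every $P_g$.
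- Bounded functions $\phi$ (real) and $\psi$ (with values in $\mathbb R^d$) such that $\mu(\phi)=1$ and $\mu P_g(\psi)=g(\mu(\psi))$ for $\mu\in\mathcal G$. The standard Gaussian has $\mu(\psi)=0$.
- Members $\chi^0,\dots,\chi^d$ of $\mathcal G$ such that $\chi^0(\psi)=0$ and $\chi^1(\psi),\dots,\chi^d(\psi)$ is a basis.

We identify the $\chi^i$ with their densities. The register is *dominated at lag $m$* if
$$\big(|\phi(x)|+|\psi(x)|\big)\,\chi^i(y)\le C\,p(x,y)\tag{2}$$
for every $i$ and for the density $p$ of every composition of $m$ kernels. Domination lets us read the register and replace its distribution using a bounded likelihood ratio.

**Lemma 2** *Let $d\ge1$ and $0<c<1$.*

*(a) The linear maps of norm at most $c$ have a register that is dominated at lag 1.*

*(b) For some $\ell_0>0$, the maps $u\mapsto Lu+\ell$ with $\|L\|\le c$ and $|\ell|\le\ell_0$ have a register that is dominated at all sufficiently large lags, with a single constant $C$.*

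To apply this we need coordinates in which the chain contracts. We use path-dependent quadratic norms, as in Lee and Dullerud [12].

Let $W$ be the zero-sum subspace of $\mathbb R^n$, let $d=n-1$, and let $K_t$ represent $w\mapsto wQ_t$ in a fixed basis of $W$. Pad the action sequence before time 1 with a fixed action. Since $\|wQ_t\|_1\le(1-nq)\|w\|_1$ on $W$, there is a $k_1$ such that all products of $k_1$ matrices $K_t$ have squared norm at most $1/2$. Set
$$V_t=\sum_{j=0}^{k_1-1}(K_t\cdots K_{t-j+1})(K_t\cdots K_{t-j+1})^\top,$$
where the term $j=0$ is $I$. The $V_t$ take finitely many values, so for some $c\in(0,1)$,
$$K_tV_{t-1}K_t^\top\preceq V_t-I/2\preceq c^4V_t .$$
Let $J_t:W\to\mathbb R^d$ be the coordinate map followed by $V_t^{-1/2}$. Then
$$J_t(wQ_t)=L_tJ_{t-1}w,\qquad L_t=V_t^{-1/2}K_tV_{t-1}^{1/2},\qquad\|L_t\|\le c^2 .$$
Both $J_t$ and $L_t$ depend only on the last $k_1$ actions.

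We run two independent registers, both started from the standard Gaussian.

- The register $X$ comes from Lemma 2(a) and moves twice per step. It uses $cI$ from $X_{t-1}$ to $X_{t-1/2}$, and $L_t/c$ from $X_{t-1/2}$ to $X_t$.
- The register $X'$ comes from Lemma 2(b), and its objects carry primes. At step $t$ it uses $u\mapsto L_tu+\delta J_t(e_{y_0}Q_t-e_{y_0})$.

Here $\delta>0$ is small enough for these offsets to have norm at most $\ell_0$. We impose one more smallness condition below. The letter $p$ denotes the transition density between the indicated times.

### 4.3 Writing and reading

Let $\mathcal M$ be the real linear span of the products $\mu'\otimes\mu$ with $\mu'\in\mathcal G'$ and $\mu\in\mathcal G$. Define the $\mathbb R^n$-valued function
$$\Psi_t(x',x)=\phi'(x')\phi(x)\,e_{y_0}+\delta^{-1}J_t^{-1}\big(\psi'(x')\phi(x)+\phi'(x')\psi(x)\big).$$
The *content* of a measure in $\mathcal M$ at time $t$ is the integral of $\Psi_t$. The coordinates of the content sum to the total mass. The initial content is $e_{y_0}$, and step $t$ changes content $v$ to $vQ_t$. These facts are immediate for products and extend by linearity.

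To *weight* an evolution by a bounded function $\Phi$ of the trajectory means to form the signed measure $E[\Phi;\,(X'_t,X_t)\in\cdot\,]$.

For $w\in W$, let $\chi_t[w]$ be the linear combination of the $\chi^i$ with mass zero and $\psi$-integral $\delta J_tw$. Put
$$\kappa_t[w]=\frac{\phi(X_{t-1/2})\,\chi_t[w](X_t)}{p(X_{t-1/2},X_t)} .$$
This is linear in $w$. By (2) we can fix $\delta$ so that $|\kappa_t[w]|\le\|w\|_1/4$ always.

Weighting step $t$ by $\kappa_t[w]$ leaves the evolution of $X'$ alone and replaces the law of $X_t$ by $\chi_t[w]$. Hence weighting by $\alpha+\kappa_t[w]$, for a real constant $\alpha$, preserves $\mathcal M$ and changes the content by
$$v\longmapsto\alpha\,vQ_t+(v\mathbf 1)\,w.\tag{3}$$

We next define a reading of the content at time $\tau=t-m$, where $m$ is large enough for Lemma 2(b). For a chain state $y$, let $\omega_y$ be the combination of the $\chi'^{\,i}$ with mass one and $\psi'$-integral $\delta J_t(e_yQ_{\tau+1}\cdots Q_t-e_{y_0})$. Set
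$$I_y=\Psi_\tau(X'_\tau,X_\tau)_y\ \frac{\chi^0(X_{\tau+1/2})}{p(X_\tau,X_{\tau+1/2})}\ \frac{\omega_y(X'_t)}{p(X'_\tau,X'_t)} .$$
By (2), $|I_y|\le C_1$ with $C_1$ independent of $m$ and of the actions.

**Lemma 3** *Start at time $\tau$ from a member of $\mathcal M$ with content $v$. Let $\Phi$ be a bounded function of $X_{\tau+1/2},\dots,X_t$.*

*(a) If $v_y=0$, weighting by $I_y\Phi$ gives the zero measure.*

*(b) If $v$ is a multiple of $e_y$ and $\Phi=\prod_{r=\tau+1}^t(\alpha_r+\kappa_r[w_r])$, weighting by $(I_y-1)\Phi$ gives a member of $\mathcal M$ with content zero.*

*Proof* The denominators in $I_y$ cancel the transition densities. Weighting by $I_y\Phi$ therefore gives $v_y\,\omega_y\otimes\nu$, where $\nu=E[\Phi;X_t\in\cdot\,]$ is computed with $X_{\tau+1/2}\sim\chi^0$. This proves (a).

In case (b), $\nu$ lies in the span of $\mathcal G$. It has mass $\prod\alpha_r$ and $\psi$-integral $\delta J_tb_t$, where $b_\tau=0$ and
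$$b_r=\alpha_rb_{r-1}Q_r+\alpha_{\tau+1}\cdots\alpha_{r-1}\,w_r .$$
So $\omega_y\otimes\nu$ has content $(\prod\alpha_r)\,e_yQ_{\tau+1}\cdots Q_t+b_t$. This is also the result of iterating (3) from $e_y$, which describes weighting by $\Phi$ alone. □

### 4.4 Cutting the dependence on the past

Define the random matrix
$$\tilde Q_t(i,j)=Q_t(i,j)\big(1+\kappa_t[e_j-e_iQ_t]\big).$$
Its entries are at least $q/2$. Its rows sum to one because $\sum_jQ_t(i,j)(e_j-e_iQ_t)=0$. Let $R_t(i,j)=\tilde Q_t(i,j)-q/4$.

Using fresh uniform variables, draw a random map $f_t$ of the chain states by the splitting method [14]. With probability $nq/4$ there is a *restart*, and $f_t$ is constant with a uniform value. Otherwise each $f_t(i)$ is drawn from the normalized row $R_t(i,\cdot)$. Given the registers, $f_t(i)$ has law $\tilde Q_t(i,\cdot)$.

Fix $m\ge2$, large enough for Lemma 2(b) and for
$$nC_1(1-q/4)^{m-1}\le q/2.\tag{4}$$
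Let a set of *cuts* be given. These are integers at least $m$, any two of them at least $m$ apart. Put $Y_0=y_0$, and put $Y_t=f_t(Y_{t-1})$ when $t$ is not a cut.

At a cut $t$, let $\tau=t-m$. For every state $y$, compute the trial path $Y^y_\tau=y$, $Y^y_r=f_r(Y^y_{r-1})$ for $\tau<r<t$, and the number
$$\rho_y=\prod_{r=\tau+1}^{t-1}\frac{R_r(Y^y_{r-1},Y^y_r)}{\tilde Q_r(Y^y_{r-1},Y^y_r)}\le(1-q/4)^{m-1}.$$
If there was a restart at some $r\in(\tau,t)$, all trial paths end at the same state $y^*$, and we set $\pi(j)=\tilde Q_t(y^*,j)$. Otherwise we set $\pi(j)=1/n$. Draw $Y_t$ from
$$\pi(j)+\sum_yI_y\,\rho_y\big(\tilde Q_t(Y^y_{t-1},j)-1/n\big).\tag{5}$$
The correction sums to zero over $j$. By (4), and because $1/n\ge q$, (5) is a probability vector.

The rule (5) does not use $Y_\tau$ or any earlier value of $Y$. Nevertheless it introduces no error.

**Lemma 4** *For every action sequence and every set of cuts, $Y$ is exactly the Markov chain with transition matrices $Q_t$ started at $y_0$.*

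*Proof* Consider the times $t$ that lie in no open interval $(t'-m,t')$ with $t'$ a cut. We prove by induction that, at these times, the measure
$$P\big(Y_1=y_1,\dots,Y_t=y_t,\ (X'_t,X_t)\in\cdot\,\big)$$
belongs to $\mathcal M$ and has content $\big(\prod_{r\le t}Q_r(y_{r-1},y_r)\big)e_{y_t}$. These times are unbounded, so taking total masses proves the lemma.

The claim holds at time zero. An ordinary step from $i$ to $j$ weights the evolution by $\tilde Q_t(i,j)$. By (3), this sends content $e_i$ to
$$Q_t(i,j)\,(e_iQ_t+e_j-e_iQ_t)=Q_t(i,j)\,e_j,\tag{6}$$
as required.

Now let $t$ be a cut, and suppose the claim holds at $\tau=t-m$ with $y_\tau=i$. The actual path up to $t-1$ is the trial path $Y^i$. Abbreviate $\tilde Q_r(y_{r-1},y_r)$ to $\tilde q_r$ and $R_r(y_{r-1},y_r)$ to $\tilde r_r$.

Given the registers, the path $y_{\tau+1},\dots,y_{t-1}$ has probability $\prod_{r=\tau+1}^{t-1}\tilde q_r$. The probability that it occurs with no restart is $\prod_{r=\tau+1}^{t-1}\tilde r_r$, and on this path $\rho_i$ is the ratio of these two products. By (5), the conditional probability of $y_{\tau+1},\dots,y_t$ is therefore
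$$\prod_{r=\tau+1}^{t}\tilde q_r\;+\;(I_i-1)\Big(\prod_{r=\tau+1}^{t-1}\tilde r_r\Big)(\tilde q_t-1/n)\;+\;\sum_{y\ne i}I_y\Phi_y ,$$
where each $\Phi_y$ is a bounded function of $X_{\tau+1/2},\dots,X_t$.

The first term gives the desired content, by (6). The second gives a member of $\mathcal M$ with content zero, by Lemma 3(b). The third gives the zero measure, by Lemma 3(a). □

### 4.5 Placing the cuts

A forgetful model has no clock, so the cuts must be placed by a local random rule. We arrange that long gaps between cuts occur only where the outputs are erased.

Let $K=m/\varepsilon$, and let $(\eta_t)_{t\in\mathbb Z}$ be independent and uniform on $\{1,\dots,K\}$, independent of everything above. Enlarge $\{\eta_{t-1},\dots,\eta_{t-m}\}$ to a set of exactly $m$ elements by adding the smallest unused values. Erase time $t$ if $\eta_t$ belongs to this set. Given the earlier $\eta$'s, this has probability $\varepsilon$, so the erasures are independent with the required probability.

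Unerased times within distance $m$ of each other have different values of $\eta$. We use the standard greedy passage from a coloring to a maximal independent set (see [13]). For $j=1,\dots,K$ in turn, mark each unerased time with $\eta_t=j$ that has no earlier-round mark within distance $m$.

Marks are more than $m$ apart, and every unerased time is within $m$ of a mark. Whether $t$ is marked depends only on the $\eta$'s within $(K+1)m$ of $t$. Take as cuts the numbers $t^*-m$ that are at least $m$, where $t^*$ ranges over the marks.

By Lemma 4, $Y$ has the same law for every value of $\eta$, so it is independent of the erasures. Displaying its first component with these erasures gives exactly the target process.

Every unerased time $t\ge3m$ has a cut in $[t-2m,t]$, and $Y_t$ can be computed from the latest such cut. For $t<3m$ it can be computed from time zero. Thus $o_t$ is a fixed Borel function of a bounded window of register values, uniform variables, $\eta$'s and actions, provided that actions at times $t\le0$ are recorded as blanks.

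### 4.6 Assembling the linear model

Let $\Xi_t$ consist of $X'_t$, $X_{t-1/2}$, $X_t$ and fresh standard Gaussians. The fresh coordinates encode the uniform variables for time $t$ and one value of $\eta$, drawn a fixed number of steps in advance. Then $o_t$ is a function of $\Xi_{t-M},\dots,\Xi_t$ and the last $M$ actions, for some $M$. Moreover
$$\Xi_t=G(\mathbf a_t)\,\Xi_{t-1}+B(\mathbf a_t)\,\xi_t,$$
where $\mathbf a_t$ is the word of the last $k_1$ actions and the $\xi_t$ are independent standard Gaussians. Each $B$ is invertible, and products of the $G$'s decay exponentially.

The coefficients must depend on the current action only. To achieve this, let $x_t$ contain

- the vector $1\{\text{the last }j\text{ actions are }\mathbf a\}\,\xi_{t+k_1-j}$, for each $0\le j<k_1$ and each word $\mathbf a$ of length $j$;
- the vector $1\{\mathbf a_t=\mathbf a\}\,\Xi_t$, for each word $\mathbf a$ of length $k_1$;
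- copies of $\Xi_{t-1},\dots,\Xi_{t-M}$ and indicator vectors of the last $M$ actions, with zero for a blank.

Given $a_t$, each of these is an affine function of $x_{t-1}$, except for the fresh noise at $j=0$. The initial state is Gaussian, with the indicators in the first two groups set by the padding action. This is a linear model with the required sensor.

It remains to check (1). Compare two runs with the same actions and noise, whose initial states differ by an arbitrary vector $v$. After $k_1$ steps the stored noises agree, and only the block indexed by $\mathbf a_t$ in the second group is nonzero. From then on the difference in $\Xi$ evolves by the matrices $G$.

For large $t$, the difference $\zeta_{\mathbf a}v$ in $x_t$ is therefore determined by the difference in $\Xi_{t-M}$, which has size $O(\lambda^t|v|)$ for some $\lambda<1$. This gives the first condition in (1). The same difference in $x_t$ is produced by keeping the initial state fixed and shifting $\xi_{t-M}$ by $O(\lambda^t|v|)$, since $B$ is invertible and $\xi_{t-M}$ is no longer stored. If $F_{\mathbf a}$ is the linear map from the noises to $x_t$, we thus have $\zeta_{\mathbf a}=F_{\mathbf a}D_{\mathbf a}$ with $\|D_{\mathbf a}\|=O(\lambda^t)$. As $\Sigma_{\mathbf a}=F_{\mathbf a}F_{\mathbf a}^\top$, the second condition follows. This proves Theorem 1. □

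## 5 Analysis of the registers

We now prove Lemma 2. Bounded unbiased estimators of a Gaussian correlation go back to Olkin and Pratt [15]. Condition (2) demands more, namely Gaussian decay, even for an estimator of the constant 1. We obtain this by storing powers of the parameters, which confines their complex values to a bounded region.

### 5.1 Unbiased estimators with Gaussian decay

Write $s_{\min}$ for the smallest singular value.

**Lemma 5** *Let $\Gamma$ be a real polynomial map from $\mathbb C^l$ to symmetric $N\times N$ matrices, such that $\theta$ is an affine function of $\Gamma(\theta)$. Let $\sigma>0$, and let $\mathcal O\subset\mathbb C^l$ be a bounded open set with*
$$s_{\min}(\Gamma(\theta)+\sigma I)<\sigma\quad\text{for }\theta\in\partial\mathcal O.\tag{7}$$
*For every real polynomial $f$ there is a real function $\hat f(x)=O(e^{-|x|^2/(4\sigma)})$ with the following property. If $\theta\in\mathcal O$ is real, $\Gamma(\theta)\succ0$, and $x$ consists of $2N$ independent $\mathcal N(0,\Gamma(\theta))$ vectors, then $E\hat f(x)=f(\theta)$.*

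*Proof* By compactness, choose $\rho\in(0,1)$ so that the left side of (7) is at most $\rho^2\sigma$ on $\partial\mathcal O$. Where the inverse exists, put
$$Z(\theta)=\rho\sigma\,(\Gamma(\theta)+\sigma I)^{-1}.$$
Let $\mathcal B$ be the ball of complex $N\times N$ matrices of operator norm less than $1/\rho$. Let $\mathcal W$ be the set of points $Z(\theta)\in\mathcal B$ with $\theta\in\mathcal O$. Since $\theta$ is a holomorphic function of $Z(\theta)$, the set $\mathcal W$ is a complex submanifold.

It is also closed in $\mathcal B$. Indeed, suppose $Z(\theta_j)\to Z\in\mathcal B$. A subsequence of the $\theta_j$ tends to some $\theta\in\overline{\mathcal O}$, and $Z=Z(\theta)$. Then $s_{\min}(\Gamma(\theta)+\sigma I)=\rho\sigma/\|Z\|>\rho^2\sigma$, so $\theta\notin\partial\mathcal O$.

By Cartan's extension theorem (Appendix, A1), there is a holomorphic $F$ on $\mathcal B$ with
$$F(Z(\theta))=f(\theta)\det(\Gamma(\theta)+\sigma I)^N\quad\text{on }\mathcal W.$$
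For real $\theta\in\mathcal O$ with $\Gamma=\Gamma(\theta)\succ0$ we have $\|Z(\theta)\|<1$. For a unitary $U$, set $S_U=\sigma^{-1}(I-\rho U^*)^{-1}$. Then
$$I-Z(\theta)U^*=(\Gamma+\sigma I)^{-1}S_U^{-1}(I+S_U\Gamma),$$
and the Bochner–Hua formula (A2) gives
$$f(\theta)=\int F(U)\det(S_U)^N\det(I+S_U\Gamma)^{-N}\,dU.\tag{8}$$
The Hermitian part of $S_U$ is at least $I/(2\sigma)$, because $S_U$ is normal and $\operatorname{Re}(1-z)^{-1}\ge1/2$ for $|z|<1$.

Pair the $2N$ real vectors into $N$ complex vectors $v_j=(x_{2j-1}+ix_{2j})/\sqrt2$. The complex Gaussian integral gives $E\exp(-v_j^*S_Uv_j)=\det(I+S_U\Gamma)^{-1}$. By (8), we may take
$$\hat f(x)=\operatorname{Re}\int F(U)\det(S_U)^N\exp\Big(-\sum_jv_j^*S_Uv_j\Big)dU .$$
The decay bound follows from $\sum|v_j|^2=|x|^2/2$. □

Both registers below consist of $2N$ independent copies of a system with covariance $\Gamma(\theta)$, and $\phi,\psi$ come from Lemma 5.

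We will check (2) as follows. Suppose a transition density $p$ has gain $\zeta$ and a bounded noise covariance that is at least $\gamma I$. Then
$$p(x,y)\ge C^{-1}\exp\big(-(\|\zeta\|^2|x|^2+|y|^2)/\gamma\big).$$
So (2) holds provided that
$$4\sigma\|\zeta\|^2\le\gamma\quad\text{and each }\chi^i\text{ has covariance at most }\gamma I/2.\tag{9}$$

### 5.2 The linear register

Let $\gamma=1-c$ and $\sigma=\gamma/4$. The parameter is a symmetric matrix $H$ indexed by $0,\dots,d$, and
$$\Gamma(H)=\bigoplus_{k=1}^{k_0}\big(I-H^{\otimes k}\big),$$
with $k_0$ chosen below. For $\|L\|\le c$, put $B_L=\sqrt c\oplus(L/\sqrt c)$. Use the gain $\zeta_L=\bigoplus_kB_L^{\otimes k}$ and the noise covariance $I-\zeta_L\zeta_L^\top\succeq\gamma I$.

One step changes $H$ to $B_LHB_L^\top$. It therefore multiplies the vector $(H_{10},\dots,H_{d0})^\top$ by $L$. Let $\mathcal G$ correspond to real $H$ with $\|H\|<1$. We want $\phi$ to estimate 1 and $\psi$ to estimate this vector.

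To verify (7), put $R=(1+\sigma)^{1/k_0}$ and
$$\mathcal O=\{H:\ H\text{ has spectral radius }<R\text{ and }\|H\|<R'\}.$$
A boundary point is of one of two types.

First suppose $H$ has an eigenvalue $\lambda$ with $|\lambda|=R$. By Dirichlet's approximation theorem, some $1\le k\le k_0$ has $|\arg\lambda^k|\le2\pi/k_0$. Since $R\le|\lambda^k|\le1+\sigma$,
$$|1+\sigma-\lambda^k|^2\le(1+\sigma-R)^2+(1+\sigma)^2(2\pi/k_0)^2 .$$
The first term is at most $\sigma^2-\sigma\log(1+\sigma)/k_0$. We fix $k_0$ so large that the sum is less than $\sigma^2$. As $1+\sigma-\lambda^k$ is an eigenvalue of $\Gamma(H)+\sigma I$, (7) holds.

Otherwise $\|H\|=R'$ and the spectral radius is at most $R$. The block $(1+\sigma)I-H$ then has determinant of modulus at most $(1+\sigma+R)^{d+1}$ and norm at least $R'-1-\sigma$. Its smallest singular value is less than $\sigma$ once $R'>1$ is large enough.

Finally, let $\chi^0$ correspond to $H=\kappa I$. Let $\chi^i$ correspond to the same matrix with $\eta>0$ placed in entries $(i,0)$ and $(0,i)$. For $\kappa<1$ close to 1 and $\eta<1-\kappa$, these have covariance at most $\gamma I/2$. Thus (9) holds, and Lemma 2(a) is proved. □

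### 5.3 The affine register

Let $c'=(1+c)/2$, $\gamma=(1-c')/2$ and $r(u)=(u,u\otimes u)$. For $g(u)=Lu+\ell$ we have $r(g(u))=R_gr(u)+r(\ell)$, where
$$R_g=\begin{pmatrix}L&0\\L\otimes\ell+\ell\otimes L&L\otimes L\end{pmatrix}.$$
Choose $\ell_0$ so small that $c+2\ell_0\le c'$ and $|r(\ell)|\le\gamma$ for $|\ell|\le\ell_0$. Then $\|R_g\|\le c'$. Put
$$B_g=\sqrt{c'}\oplus(R_g/\sqrt{c'}),\qquad\Delta(u)=\begin{pmatrix}0&r(u)^\top\\r(u)&0\end{pmatrix}.$$
The parameters are $u$ and a symmetric matrix $H$ of the same size as $\Delta$, and
$$\Gamma(u,H)=\big(I+\Delta(u)-H\big)\oplus\bigoplus_{k=1}^{6}\big(I-H^{\otimes k}\big).$$
Use the gain $\zeta_g=B_g\oplus\bigoplus_kB_g^{\otimes k}$ and the noise covariance
$$I-\zeta_g\zeta_g^\top+(\Delta(\ell)\oplus0)\succeq\gamma I .$$
One step changes $(u,H)$ to $(g(u),B_gHB_g^\top)$. Let $\mathcal G$ correspond to the invariant set of real parameters with $|u|\le1$, $\|H\|\le1$ and $\Gamma\succ0$. We want $\phi$ to estimate 1 and $\psi$ to estimate $u$.

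The set of complex parameters with $\operatorname{Re}\Gamma\succeq0$ is bounded. To see this, take a real unit vector $e$ and put $h=e^\top He$. Testing against $e^{\otimes k}$ gives $\operatorname{Re}h^k\le1$ for $k\le6$. One of these $k$ has $|\arg h^k|\le\pi/3$, so $|h|\le2$. Thus $H$ is bounded. The first block of $\Gamma$ now bounds $\operatorname{Re}r(u)$. This bounds $\operatorname{Re}u_i$ and $\operatorname{Re}u_i^2$, and hence $u$.

Let $\mathcal O$ be an open ball containing this set. By compactness there are constants $b,C>0$ such that each point of $\partial\mathcal O$ has a real unit vector $e$ with $\operatorname{Re}e^\top\Gamma e\le-b$ and $|\Gamma e|\le C$. Then
$$|(\Gamma+\sigma I)e|^2\le C^2-2\sigma b+\sigma^2,$$
so (7) holds for a sufficiently large $\sigma$.

Let $\chi^0$ correspond to $(0,\kappa I)$, and let $\chi^i$ correspond to $H=\kappa I$ with $u$ equal to $\eta$ times the $i$th unit vector. Taking $\kappa<1$ close to 1 and then $\eta>0$ small makes these covariances positive definite and at most $\gamma I/2$.

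A composition of $m$ kernels has squared gain at most $(c')^m$. Its noise covariance is at least $\gamma I$ and is bounded independently of $m$. So (9) holds for all large $m$, with one constant in (2). This proves Lemma 2(b). □

## 6 Examples and limits

All processes in this section have a single action and are stationary.

### 6.1 Markov chains: a complete characterization

A *stable Gaussian autoregression* is a stationary process $x_t=\zeta x_{t-1}+B\xi_t$ in some $\mathbb R^D$, where $\zeta$ has spectral radius less than one and the innovations $\xi_t$ are independent standard Gaussians.

**Theorem 2** *A stationary irreducible finite Markov chain has the law of $(F(x_t))$, for some stable Gaussian autoregression and some Borel function $F$, if and only if some state has positive probability of moving to itself.*

*Proof* Suppose there is a self-loop. By the theorem of Boyle and Tuncel (A3), the chain is a sliding block function of a stationary finite-order Markov chain whose transition probabilities are all positive. Apply Theorem 1 to the latter chain and start the linear model in its stationary distribution. Center the state and append enough delayed copies to evaluate the block function. Shifting that function in time does not change the law of its output.

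Conversely, suppose the chain is $F(x_t)$. Restrict to the support of $x_0$, so that $(\zeta,B)$ is controllable. By pole placement, $\zeta+BK$ is nilpotent for some matrix $K$. Let $\tilde x_t$ be the autoregression with coefficients $(\zeta+BK,B)$.

Feedback preserves controllability. Hence $(x_0,x_1)$ and $(\tilde x_0,\tilde x_1)$ are centered Gaussian vectors with the same support, namely $\{(x,y):y-\zeta x\in\operatorname{range}B\}$. Their laws are therefore mutually absolutely continuous. Also $F(\tilde x_t)=G(\xi_{t-k+1},\dots,\xi_t)$ for some $k$ and some finite-valued $G$.

We finish with the known Ramsey argument for such processes (see [1]). Color each set $\{i_1<\dots<i_k\}\subset\{1,\dots,N\}$ by $G(\xi_{i_1},\dots,\xi_{i_k})$. For large $N$, there is always a set of size $k+1$ whose first $k$ and last $k$ elements have the same color. By exchangeability,
$$P\big(F(\tilde x_0)=F(\tilde x_1)\big)\ge\binom N{k+1}^{-1}.$$
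So $P(F(x_0)=F(x_1))>0$, and the chain has a self-loop. □

### 6.2 Relative transitions: no dimension suffices

**Theorem 3** *Let $0<\zeta_2<\zeta_1<1$ and $0<p<1$. Consider the scalar SM-POMDP with $s_0\sim\mathcal N(0,1)$ and two modes, chosen with probabilities $p$ and $1-p$, in which $s'\sim\mathcal N(\zeta_hs,1-\zeta_h^2)$. Give it the binary sensor $p(1|s)=e^{-s^2/2}$. No forgetful linear model is equivalent to it.*

*Proof* Put $c(t)=E[z_0z_t]$ for $t\ge1$, extending the stationary output to time zero. Suppose an equivalent model exists. Start it in its stationary distribution, restrict it to the support, and choose affine coordinates in which $x_0$ is standard Gaussian. Let $\zeta$ be its gain. Choose $\varrho<1$ with $\|\zeta^t\|\le\varrho^t$ for large $t$.

The Hermite expansion of $f(x)=p(1|x)$ gives
$$c(t)=\sum_{k\ge0}\big\langle f_k,(\zeta^t)^{\otimes k}f_k\big\rangle,\qquad\sum_k\|f_k\|^2<\infty.$$
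The terms with $k\ge K$ contribute $O(\varrho^{Kt})$, and each individual term has a rational generating function. Hence $\sum_tc(t)u^t$ extends meromorphically to $\mathbb C$. Its poles lie in the multiplicative group generated by the nonzero eigenvalues of $\zeta$.

In the switching model, the $k$th Hermite polynomial is an eigenfunction with eigenvalue
$$\lambda_k=p\zeta_1^k+(1-p)\zeta_2^k.$$
Thus $c(t)=\sum_kb_k^2\lambda_k^t$, where
$$\sum_kb_ku^k/\sqrt{k!}=Ee^{-(s_0+u)^2/2}=2^{-1/2}e^{-u^2/4}.$$
So $b_k\ne0$ for every even $k$, and each of the distinct numbers $1/\lambda_k$ with $k$ even is a pole.

These $\lambda_k$, together with $p$, $1-p$, $\zeta_1$ and $\zeta_2$, therefore lie in one finitely generated group. The identities
$$p\zeta_1^k/\lambda_k+(1-p)\zeta_2^k/\lambda_k=1$$
give infinitely many distinct solutions of $x+y=1$ in that group. This contradicts Lang's theorem (A4). □

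### 6.3 Absolute transitions: Gaussian-sum sensors do not suffice

Closed-form planning in [4, 16] uses sensors that are finite sums of Gaussians. We allow the larger class of finite real linear combinations of functions $e^{-q(x)}$, with $q$ a convex polynomial of degree at most two, and call these *Gaussian-sum sensors*.

Let $g(s)=\tfrac12e^{-s^2/2}$. Consider the stationary SM-POMDP that draws $s'$ from $\mathcal N(0,1)$ with probability $g(s)$ and from $\mathcal N(3,1)$ otherwise, and that has a binary sensor with $p(1|s)=g(s)$. By Corollary 1, it is equivalent to a forgetful linear model.

**Theorem 4** *This SM-POMDP is not equivalent to any forgetful linear model with a Gaussian-sum sensor.*

*Proof* Let $\theta\in(0,1)$ be the difference between the means of $g$ under the two modes. Then $E[g(s_1)|s_0]$ is a constant plus $\theta g(s_0)$. Hence $c(t)=c_0+c_1\theta^t$ for $t\ge1$, with $c_1>0$.

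Suppose an equivalent model exists, and normalize it as in the previous proof. Its sensor $f$ remains a Gaussian sum. Let $\Phi(R)=E[f(x)f(y)]$ for standard Gaussian vectors $x,y$ with cross-covariance $R$. Gaussian integration gives a finite sum
$$\Phi(R)=\sum_iw_i\,\Delta_i(R)^{-1/2}e^{r_i(R)},$$
where each $\Delta_i$ is a polynomial with $\Delta_i(0)>0$ and each $r_i$ is rational and regular at $0$. We have $\Phi(\zeta^t)=c_0+c_1\theta^t$.

For large $t$, write $\zeta^t=\sum_j\lambda_j^tP_j(t)$, where the $\lambda_j$ are the nonzero eigenvalues and the $P_j$ are matrix polynomials. Let $\Phi_\alpha(t)$ be the coefficient of $u^\alpha$ in $\Phi(\sum_ju_jP_j(t))$. It is a polynomial in $t$. For every $K$, Taylor's theorem gives
$$c_0+c_1\theta^t=\sum_{|\alpha|<K}\lambda^{\alpha t}\,\Phi_\alpha(t)+O(\varrho^{Kt}).$$
Expansions into exponential polynomials are unique. So the finite sum $\sum_{\lambda^\alpha=\mu}\Phi_\alpha$ is identically $c_0$ for $\mu=1$, identically $c_1$ for $\mu=\theta$, and zero for every other $\mu$. In particular, $\theta$ is a nonempty product of eigenvalues.

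Choose a homomorphism $\nu$ from the group generated by the $\lambda_j$ to $\mathbb Z$, with every $\nu(\lambda_j)>0$. One is obtained by approximating $-\log|\cdot|$ by a rational-valued homomorphism and clearing denominators. Evaluating the polynomial identities at $t=0$ gives, for small complex $u$,
$$\Phi\Big(\sum_ju^{\nu(\lambda_j)}P_j(0)\Big)=c_0+c_1u^{\nu(\theta)},\qquad\nu(\theta)>0.\tag{10}$$

Exponentials of rational functions with pairwise nonconstant differences are linearly independent over the algebraic functions. (Divide a shortest relation by one of its terms and differentiate. It follows that the exponential of a nonconstant rational function is algebraic, which is impossible.) Thus the terms on the left of (10) whose exponents are nonconstant in $u$ cancel.

What remains is a linear combination of inverse square roots of nonzero polynomials. It stays bounded when continued to infinity along a ray avoiding their zeros. The right side of (10) does not. □

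### 6.4 Summary

**Table 1** Existence of an equivalent forgetful linear model

| Target | Sensor allowed | Exists? |
|---|---|---|
| SM-POMDP with absolute transitions and positive mode and observation probabilities | Borel | Yes |
| Finite POMDP with positive transitions | Borel | Yes |
| Stationary irreducible finite Markov chain | Borel | If and only if it has a self-loop |
| The two relative modes of Theorem 3 | Borel | No |
| The two absolute modes of Theorem 4 | Gaussian sum | No |

## 7 Conclusion

Multi-modal, state-dependent transitions do not by themselves put a POMDP beyond linear Gaussian dynamics. When the transitions are absolute and the probabilities are positive, finitely many extra dimensions replace the modes exactly, at the price of a complicated sensor.

Switching nevertheless adds expressive power in two precise senses. It can generate decay rates that lie in no finitely generated group. It can also represent processes that no forgetful linear model with a Gaussian-sum sensor can represent. We leave open the smallest dimension needed, even for a two-state chain, and the case of relative modes that share one gain and differ only in their offsets.

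## Appendix

**A1** (Cartan; see [7]) A holomorphic function on a closed complex submanifold of a convex domain in $\mathbb C^l$ extends holomorphically to the domain.

**A2** (Bochner–Hua; see [9]) Let $F$ be holomorphic near the closed operator-norm unit ball of the complex $N\times N$ matrices. For $\|Z\|<1$,
$$F(Z)=\int F(U)\det(I-ZU^*)^{-N}\,dU,$$
where $dU$ is Haar probability measure on the unitary group.

**A3** (A special case of Boyle and Tuncel [3]) Let $\Omega$ be an irreducible shift of finite type with a fixed point, and take a full shift of strictly larger entropy. There is a sliding block code from the full shift onto $\Omega$ that is Markovian. That is, every fully supported stationary Markov measure on $\Omega$ is the image of a fully supported stationary Markov measure of some finite order.

**A4** (Lang [11]) The equation $x+y=1$ has only finitely many solutions in any finitely generated subgroup of $\mathbb C^*$.
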